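# Orthogonalization with few sparse rank-one corrections

Claude

*Autonomous unpublished manuscript*

**Abstract** The linearly independent columns of $A\in\mathbb C^{n\times k}$ are orthogonalized by rank-one corrections of the identity, each involving at most $s$ columns. Scaling is free, and the corrections may depend on all of $A$. It is shown that $k^2/(4(s-1))+k$ steps always suffice. For $s\ll k$ this is asymptotically half of what the Gram-Schmidt process takes. For $s=2$, every $A$ can be orthogonalized in $\lfloor k^2/4\rfloor$ steps, whereas almost every $A$ requires at least $k(k-1)/4$. If only neighboring columns may be combined, the least number of steps is exactly $\lfloor k^2/4\rfloor$ for almost every $A$. For $s=k$, a process is given which finishes two columns per step with no more coefficients than the Gram-Schmidt process. Finally, for condition numbers bounded by $\kappa\geqslant2$ and a sufficiently small tolerance $\varepsilon$, the worst-case number of two-column steps is of order $k^2\min\{1,\log(\kappa/\varepsilon)/\log k\}$.

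**Keywords** optimal orthogonalization, Gram-Schmidt orthogonalization, rank-one correction, sparsity, Gram matrix, lower bound

**MSC(2020)** 65F25, 15A23, 68Q17

## 1 Introduction

Let $A\in\mathbb C^{n\times k}$, with $k\geqslant2$, have linearly independent columns, and write $\mathcal Q$ for the $n$-by-$k$ matrices whose columns are orthonormal. We ask how many local corrections are needed to bring $A$ to $\mathcal Q$, or close to it. Huhtanen and Uusitalo [7] assess a family $\mathcal X\subset\mathbb C^{k\times k}$ through
$$\inf_{X\in\mathcal X,\ Q\in\mathcal Q}\|AX-Q\|,\tag{1.1}$$
where we take the spectral norm. They solve this problem for $\mathcal X=\mathbb CI+\mathcal F_j$, with $\mathcal F_j$ the matrices of rank at most $j$ (see also [2] for unitary plus small rank matrices). The value $\omega_j(A)$ vanishes for $j=\lfloor k/2\rfloor$, so that half of the Gram-Schmidt steps can be saved. Their corrections are built from singular vectors and are dense in general. The Gram-Schmidt corrections are local, and in [7, Section 3] their lack of optimality is attributed to this.

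We show that the saving survives under severe locality constraints, and we bound what more can be gained. Call an invertible matrix $I+uv^*$ a *step of width $s$* if $u$ and $v$ vanish outside a common set of $s$ indices. For $2\leqslant s\leqslant k$ put
$$\mathcal X_{s,j}=\{G_1\cdots G_jD\mid G_1,\dots,G_j\text{ steps of width }s,\ D\text{ diagonal}\}.$$
Only the steps are counted, not the work of finding them. The Gram-Schmidt process, cut into steps of width $s$, takes $k^2/(2(s-1))+O(k)$ of them.

Let $s=k$. Then one step can make two columns orthogonal to each other and to all the rest. No singular vectors are needed. The whole process involves $k^2$ real parameters, against the $\frac32k^2$ counted in [7, Section 3]. Its $\lfloor k/2\rfloor$ steps cannot be reduced in the worst case.

Let $s$ be arbitrary. Then every $A$ is orthogonalized in at most $k^2/(4(s-1))+k$ steps, and almost every $A$ requires at least $k(k-1)/(4s-2)$. For $s=2$ these bounds improve to $\lfloor k^2/4\rfloor$ and $k(k-1)/4$. With steps on neighboring columns, $\lfloor k^2/4\rfloor$ is the exact minimum for almost every $A$. The best earlier count of two-column steps known to us is the $k(k-1)/2$ of the Gram-Schmidt process [1]. (For iterative pairwise orthogonalization using only the inner product of the current pair, see [13]. For gate counts of a similar flavor concerning fermionic covariance matrices, see [10].)

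An error may also be tolerated. For $s=2$ we determine the order of the worst-case number of steps as a function of $k$, the condition number and a sufficiently small tolerance. When the last two are fixed, it is $k^2/\log k$. When the tolerance decays faster than every power of $k$, the full $(1-o(1))k^2/4$ steps are required, already for condition numbers at most two.

Section 2 contains the exact processes and their lower bounds. Neighboring columns are treated in Section 3 and incomplete orthogonalization in Section 4. Section 5 records what remains open. A volume estimate is proved in Appendix A.

## 2 Exact orthogonalization processes

Denote the columns of $A$ by $a_1,\dots,a_k$, and put $N=A^*A$ and $M=N^{-1}$. Then
$$AX\in\mathcal Q\quad\text{if and only if}\quad XX^*=M.\tag{2.1}$$
Everything depends on $N$ alone, so the columns may equally be elements of a Hilbert space. "Almost every $A$" means that $N$ avoids a Lebesgue null set of Hermitian matrices.

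### 2.1 Constraints of locality

According to [7, Theorem 2.8], there is a minimizer $X\in\mathbb CI+\mathcal F_j$ for which $2j$ columns of $AX$ are orthonormal. What its proof provides is that $AX$ is isometric on the span of $2j$ right singular vectors. The formula for $\omega_j(A)$ is unaffected, but for the columns themselves the assertion can fail.

**Proposition 2.1.** *Let $j\geqslant1$ and $k\geqslant7(j+1)^2$. There exists $A\in\mathbb C^{k\times k}$ with $\omega_j(A)\leqslant\frac12$ and the following property. If $X\in\mathbb CI+\mathcal F_j$ and $j+1$ columns of $AX$ are orthonormal, then $\|AX-Q\|>1$ for all $Q\in\mathcal Q$.*

*Proof.* Let $P$ be the orthogonal projector onto the span of $j+1$ columns of the Fourier matrix. Its diagonal entries equal $(j+1)/k$. Take $A=I+2P$, so that $N=I+8P$ and $\|\frac12A-I\|=\frac12$.

Write $X=rI+F$. There is a unit vector $x\in\ker F$ supported on the indices of the $j+1$ orthonormal columns. Bounding the corresponding principal submatrix of $P$ by its trace gives
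$$1=\|AXx\|^2=|r|^2x^*Nx\leqslant|r|^2\Big(1+\frac{8(j+1)^2}{k}\Big)\leqslant\frac{15}7|r|^2.$$
Since $\ker F$ also meets the range of $P$ nontrivially, $\|AX\|\geqslant3|r|>2$. □

We therefore separate orthogonality from normalization, which is the purpose of the factor $D$ in $\mathcal X_{s,j}$.

**Definition 2.2.** Let $t_s(A,\varepsilon)$ be the least $j$ such that $\|AX-Q\|\leqslant\varepsilon$ for some $X\in\mathcal X_{s,j}$ and $Q\in\mathcal Q$. Put $t_s(A)=t_s(A,0)$.

A step is *unipotent* if $v^*u=0$, as in the Gram-Schmidt process. Diagonal similarity preserves the index set of a step and its unipotency. Hence scalings performed between steps can be postponed to the end.

Up to scaling, a step of width two is an arbitrary invertible recombination of two columns. Indeed, for an invertible $H\in\mathbb C^{2\times2}$ the equation $(h_{11}-d_1)(h_{22}-d_2)=h_{12}h_{21}$ has a solution with $d_1d_2\neq0$. Then $H-\operatorname{diag}(d_1,d_2)$ has rank at most one.

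Call a column *finished* if it is orthogonal to all the others, and *active* otherwise. Recombining active columns leaves the finished ones finished. The number of active columns is never one.

### 2.2 Orthogonalization with respect to $\mathcal X=\mathcal X_{k,j}$

The modified Gram-Schmidt process makes the other columns orthogonal to $a_p$ by subtracting multiples of $a_p$. Multiples of any vector not orthogonal to $a_p$ would serve this purpose. This freedom can be spent on finishing a second column.

**Theorem 2.3.** *For every $A$ there is a sequence of steps of width $k$ such that at least $\min\{2j,k\}$ columns are finished after $j$ steps. It terminates after at most $\lfloor k/2\rfloor$ steps, which are specified by their indices and at most $k(k-1)/2$ coefficients in total. If $N$ is tridiagonal with no zero on its subdiagonal, then $t_k(A)=\lfloor k/2\rfloor$.*

*Proof.* Discard the finished columns, and let $N$ and $M$ refer to the $m\geqslant2$ active ones. Fix an index $p$. The squared distance of $a_p$ from the span of the other columns is $1/M_{pp}$. Since $a_p$ is active, this is less than $N_{pp}$. Thus $N_{pp}M_{pp}>1=\sum_qN_{pq}M_{qp}$, and so $N_{pq}M_{qp}\neq0$ for some $q\neq p$.

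The orthogonal projection of $a_q$ onto $V=\operatorname{span}\{a_i\mid i\neq q\}$ is $y=\sum_iu_ia_i$, where $u_q=0$ and $u_i=-M_{iq}/M_{qq}$ otherwise. In particular, $u_p\neq0$ and $a_p^*y=N_{pq}$. Keep $a_p$, and replace
$$a_i\ \text{ by }\ a_i-\frac{N_{pi}}{N_{pq}}\,y\qquad\text{for all }i\neq p.\tag{2.2}$$
These vectors are orthogonal to $a_p$. The new $q$-th column is $a_q-y$. It is orthogonal to $V$, which contains all the other new columns. Hence columns $p$ and $q$ are finished.

The matrix of (2.2) has the form $I+uv^*$. It is invertible because
$$1+v^*u=1-\frac{a_p^*y-N_{pp}u_p}{N_{pq}}=\frac{N_{pp}u_p}{N_{pq}}\neq0.$$
As $u_q=v_p=0$ and $v_q=-1$, it is given by $2m-3$ coefficients. Summing over $m=k,k-2,\dots$, with $m\geqslant2$, gives $k(k-1)/2$.

Conversely, suppose $AX\in\mathcal Q$ with $X\in\mathcal X_{k,j}$. Then $X^{-1}$ differs from a diagonal matrix by rank at most $j$. So $N=X^{-*}X^{-1}$ differs from a diagonal matrix $\Delta$ by rank at most $2j$. In the tridiagonal case $N-\Delta$ has rank at least $k-1$, whence $j\geqslant\lfloor k/2\rfloor$. □

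The tridiagonal case includes the finite element basis of [7, Example 4.1]. Thus scaling does not lower the worst-case rank found in [7].

### 2.3 Orthogonalization with respect to $\mathcal X=\mathcal X_{s,j}$

To retain the saving with narrow steps, each step must eliminate entries of two vectors at once. Nonunitary transformations are used to a similar end in tridiagonalization [3, 4], where they can break down. Here positivity rules this out. We need the following variant.

**Lemma 2.4.** *Let $\alpha,\beta\in\mathbb C^m$ satisfy $\alpha^*\beta\neq0$. There exist an index $c$ and $G=I+uv^*$ with $v^*u=0$ such that both $G^*\alpha$ and $G^{-1}\beta$ are nonzero multiples of $e_c$.*

*Proof.* Scale $\beta$ so that $\alpha^*\beta=1$. If $(\alpha_i,\beta_i)\neq(0,0)$ for just one $i$, take $G=I$. Otherwise one such index $c$ has $\operatorname{Re}(\bar\alpha_c\beta_c)\leqslant\frac12$. The equation
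$$\bar\alpha_c\gamma^2-2\gamma+\beta_c=0\tag{2.3}$$
then has a root $\gamma\neq0$, and $(\gamma\bar\alpha_c-1)^2=1-\bar\alpha_c\beta_c\neq0$. Put
$$u=\beta-\gamma e_c,\qquad v^*=\frac{\gamma\alpha^*-e_c^*}{\gamma(\gamma\bar\alpha_c-1)}.$$
By (2.3), $v^*u=0$. From $v^*e_c=1/\gamma$ and $\alpha^*u=1-\gamma\bar\alpha_c$ we get $Ge_c=\beta/\gamma$ and $\alpha^*G=e_c^*/\gamma$. □

**Theorem 2.5.** *For every $A$ and $2\leqslant s\leqslant k$,*
$$t_s(A)\leqslant\frac{k^2}{4(s-1)}+k\qquad\text{and}\qquad t_2(A)\leqslant\Big\lfloor\frac{k^2}4\Big\rfloor.$$
*Unipotent steps suffice for both bounds.*

*Proof.* Suppose $m\geqslant2$ columns are active, and let $a_p$ be one of them. Collect the other $m-1$ into a matrix $B$. Let $y=B\beta$ be the orthogonal projection of $a_p$ onto the range of $B$, and put $\alpha=B^*a_p$. Since $a_p$ is active,
$$\alpha^*\beta=a_p^*y=\|y\|^2>0.$$
Replacing $B$ by $BG$ does not change $y$. It replaces $\alpha$ by $G^*\alpha$ and $\beta$ by $G^{-1}\beta$.

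List the indices so that $\operatorname{Re}(\bar\alpha_i\beta_i)$ is non-increasing. The mean of an initial segment of this list is at least the mean of the whole list. Therefore every initial sum $\sum_{i\leqslant l}\bar\alpha_i\beta_i$ has a positive real part.

Apply Lemma 2.4 to the first $s$ indices, or to all if there are fewer. Among them, only one index $c$ now carries nonzero entries of $\alpha$ and $\beta$. The product $\bar\alpha_c\beta_c$ equals the corresponding initial sum, because $(G^*\alpha)^*G^{-1}\beta=\alpha^*\beta$. Hence the lemma applies to $c$ together with the next $s-1$ indices, and so on.

After $\lceil(m-2)/(s-1)\rceil$ steps, both $\alpha$ and $\beta$ are multiples of a single $e_c$. For $\beta$ this says that the new column $a_c$ is a multiple of $y$. For $\alpha$ it says that the other columns of $B$ are orthogonal to $a_p$. They are orthogonal to $a_p-y$ as well, and hence to $a_c$. One Gram-Schmidt step on $a_p$ and $a_c$ now finishes both.

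Repeating this, the total number of steps is at most
$$\sum_{\substack{m=k,k-2,\dots\\ m\geqslant2}}\Big(\Big\lceil\frac{m-2}{s-1}\Big\rceil+1\Big).$$
For $s=2$ this is $(k-1)+(k-3)+\dots=\lfloor k^2/4\rfloor$. In general there are at most $k/2$ terms, each at most $(m-2)/(s-1)+2$, which gives the first bound. □

The process is summarized in Algorithm 1. For real $A$ it stays real, since the roots of (2.3) are then real. So does (2.2).

**Algorithm 1** Orthogonalization with steps of width $s$

1. Choose an active column $a_p$. If there is none, normalize the columns and stop.
2. With $B$ the other active columns, compute $\alpha=B^*a_p$ and $\beta=(B^*B)^{-1}\alpha$.
3. Taking the indices by decreasing $\operatorname{Re}(\bar\alpha_i\beta_i)$, use Lemma 2.4 repeatedly to concentrate $\alpha$ and $\beta$ on one index $c$.
4. Orthogonalize $a_p$ against $a_c$, and return to line 1.

**Example 2.6.** Let $k=3$, with $N_{ii}=2$ and $N_{il}=1$ for $i\neq l$. For $p=1$ we have $y=(a_2+a_3)/3$. One two-column step replaces $a_2,a_3$ by $a_2+a_3,\,a_2-a_3$. A second replaces $a_1$ by $a_1-y$, after which the columns are orthogonal. The Gram-Schmidt process takes three such steps in any order.

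### 2.4 Optimality of the number of steps

The lower bounds follow by counting parameters, as is customary in circuit synthesis (see, e.g., [8]).

**Theorem 2.7.** *For almost every $A$ and $2\leqslant s\leqslant k$,*
$$t_s(A)\geqslant\frac{k(k-1)}{4s-2}\qquad\text{and}\qquad t_2(A)\geqslant\frac{k(k-1)}4.$$
*If the steps of width $s$ must be unipotent, almost every $A$ requires at least $k(k-1)/(4(s-1))$ of them.*

*Proof.* Suppose that, after finitely many discrete choices, each step is a polynomial function of $\nu$ complex parameters. For $X=G_1\cdots G_jD$, the matrix $XX^*$ depends on $D$ only through the real diagonal matrix $DD^*$. It thus lies in the range of one of finitely many polynomial maps of $2\nu j+k$ real variables. The Hermitian matrices have real dimension $k^2$, so these ranges are null sets unless $j\geqslant k(k-1)/(2\nu)$. Inversion preserves null sets of positive definite matrices. By (2.1), it remains to find $\nu$.

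Fix the index set of a step and normalize an entry $u_c$ to one. The remaining entries of $u$ and those of $v^*$ give $\nu=2s-1$. If $v^*u=0$, then $\bar v_c$ is a polynomial in the other entries, and $\nu=2s-2$.

For $s=2$, scale each column of the $2$-by-$2$ block of $G_1$ so that it has an entry equal to one. Move the compensating diagonal factor to the right end of the product. Then do the same with the second factor, and so on. Each factor now has $\nu=2$ parameters and one of at most $4\binom k2\leqslant2k^2$ forms. □

Consequently, as $k\to\infty$, the worst-case number of steps is $(1+o(1))k^2/(4(s-1))$ if $s=2$, or if $s\to\infty$ and $s=o(k)$. For unipotent steps this holds whenever $s=o(k)$.

## 3 Orthogonalization with neighboring columns

The strictest locality is to allow only the index sets $\{i,i+1\}$. Then the optimum can be found exactly, with an explicit condition for the lower bound. The quantity used in the proof is twice the length of an involution in the sense of Richardson and Springer (see [6, Section 2.1]).

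**Theorem 3.1.** *Allow only steps of width two on neighboring columns, together with scaling.*

(i) *If every square submatrix in the lower left corner of $N$ is invertible, then at least $\lfloor k^2/4\rfloor$ steps are required to reach $\mathcal Q$.*

(ii) *For almost every $A$, the least number of steps is exactly $\lfloor k^2/4\rfloor$.*

*Proof.* (i) Undoing $j$ steps gives
$$N=H_j^*\cdots H_1^*\Delta H_1\cdots H_j,$$
with $\Delta$ diagonal and invertible and each $H_l$ acting on two neighboring indices. Let $\tau_l$ be the transposition of these indices, and let $\mathcal B$ be the group of invertible upper triangular matrices. Both $H_l$ and $H_l^*$ belong to $\mathcal B\cup\mathcal B\tau_l\mathcal B$. For a neighboring transposition $\tau$, the Bruhat cells multiply according to
$$\mathcal B\tau\mathcal B\cdot\mathcal Bw\mathcal B\subset\mathcal Bw\mathcal B\cup\mathcal B\tau w\mathcal B.$$
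Hence $N\in\mathcal Bw\mathcal B$, where $w$ is the product of a subword of $\tau_j\cdots\tau_1\tau_1\cdots\tau_j$. The assumption on the corners means that $w$ is the order reversing permutation $w_0$.

Recall that the Demazure product of a word is formed by multiplying its letters successively, omitting each letter which would lower the number of inversions. This product is associative, and reversing the word inverts it. It dominates the product of every subword in the Bruhat order (see [9, Section 3]).

Let $z_l$ be the Demazure product of $\tau_l\cdots\tau_1\tau_1\cdots\tau_l$. Then $z_0$ is the identity, $z_j=w_0$, and each $z_l$ is an involution. With $z=z_{l-1}$ and $\tau=\tau_l$, we have $z_l\in\{z,\tau z,z\tau,\tau z\tau\}$.

For an involution $z$, let $\varphi(z)$ be its number of inversions plus its number of $2$-cycles. Conjugation by $\tau$ adds at most two inversions and preserves the cycle type. Multiplication by $\tau$ on one side adds at most one inversion and changes the number of cycles by one. If the result is an involution, the number of $2$-cycles thus changes by one. In all cases $\varphi(z_l)\leqslant\varphi(z_{l-1})+2$. Therefore
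$$2j\geqslant\varphi(w_0)=\binom k2+\Big\lfloor\frac k2\Big\rfloor=2\Big\lfloor\frac{k^2}4\Big\rfloor.$$

(ii) Almost every $A$ satisfies the assumption of (i). For the upper bound, follow the proof of Theorem 2.5 with $p=1$ and $B=[a_2\ \cdots\ a_k]$, but eliminate in a fixed order. For $i=k-1,\dots,2$, apply to columns $i$ and $i+1$ the matrix
$$\begin{bmatrix}\beta_i&-\bar\alpha_{i+1}\\ \beta_{i+1}&\bar\alpha_i\end{bmatrix},\tag{3.1}$$
formed from the current $\alpha$ and $\beta$. If it is invertible, it annihilates both $\alpha_{i+1}$ and $\beta_{i+1}$. A Gram-Schmidt step then finishes columns $1$ and $2$. Continuing with columns $3,\dots,k$ takes $\lfloor k^2/4\rfloor$ steps in all.

The determinants of the matrices (3.1), at all stages, are rational functions of the real and imaginary parts of the entries of $N$. So it suffices to give one $N$ for which none of them vanishes. Take a positive definite $N$ whose nonzero entries are exactly those on the diagonal and the antidiagonal. Then $\alpha$ and $\beta$ are nonzero multiples of $e_k$. Each matrix (3.1) of the first stage is invertible and antidiagonal, so it interchanges two columns and scales them. Afterwards columns $3,\dots,k$ are nonzero multiples of the original $a_2,\dots,a_{k-1}$. Their Gram matrix has the same form as $N$, and the claim follows by induction. □

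**Example 3.2.** Take the Gaussian basis functions $a_i(x)=e^{-(x-x_i)^2}$ in $L^2(\mathbb R)$, with $x_1<\dots<x_k$. Up to positive diagonal factors, their Gram matrix is $[e^{x_ix_l}]$. All of its minors are generalized Vandermonde determinants and hence nonzero. So at least $\lfloor k^2/4\rfloor$ neighboring steps are required, however well separated the centers are.

## 4 Incomplete orthogonalization

Since Theorem 2.7 rests on dimension alone, it leaves open whether far fewer steps give a good approximation. Let $T(k,\kappa,\varepsilon)$ be the maximum of $t_2(A,\varepsilon)$ over all $A$ with $k$ columns and $\sigma_1(A)/\sigma_k(A)\leqslant\kappa$.

We use a standard bound for random matrices [14, Section 4.4]. There is an absolute constant $0<c_0\leqslant1$ with the following property. Suppose $E$ has at most $k$ rows and columns, and the real and imaginary parts of its entries are independent, centered and bounded by $h$. Then
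$$\|E\|\leqslant\frac{h\sqrt k}{2c_0}\quad\text{with probability at least }\tfrac12.\tag{4.1}$$
The same holds for Hermitian $E$, with independence assumed on and above the diagonal.

The upper bound below adapts the tabulation method of Lupanov [11], which was used for row operations over the binary field in [12]. The lower bounds rest on counting sign patterns, following Warren [15]. They put no restriction on the size of the coefficients.

**Theorem 4.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $k\geqslant2$, $\kappa\geqslant2$ and $0<\varepsilon\leqslant\varepsilon_0$,*
$$ck^2\mu\leqslant T(k,\kappa,\varepsilon)\leqslant Ck^2\mu,\qquad\text{where }\ \mu=\min\Big\{1,\frac{\log(\kappa/\varepsilon)}{\log k}\Big\}.\tag{4.2}$$
*Moreover,*
$$T(k,2,\varepsilon)\geqslant\frac{k(k-1)}4-\frac{Ck^2\log k}{\log(1/\varepsilon)}.\tag{4.3}$$

*Proof.* Take $\varepsilon_0=(c_0/100)^2$.

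*The upper bound.* Scale so that $\|A\|=1$. Let $Z$ be upper triangular with $AZ\in\mathcal Q$, so that $\|Z\|\leqslant\kappa$. Round the real and imaginary parts of its entries above the diagonal, independently and without bias, to neighboring multiples of $\eta=c_0\varepsilon/\sqrt k$. By (4.1), some outcome $\tilde Z$ satisfies $\|A\tilde Z-AZ\|\leqslant\|\tilde Z-Z\|\leqslant\varepsilon$. Its strictly upper triangular part is $\eta W$, where $W$ has Gaussian integer entries and
$$\|W\|_F\leqslant\frac{\sqrt k(\kappa+\varepsilon)}\eta\leqslant k\rho,\qquad\rho=\frac{2\kappa}{c_0\varepsilon}.$$

Put $w=\lfloor\log k/(4\log(5\rho))\rfloor$. If $w=0$, then $\mu$ is bounded below by an absolute constant and Theorem 2.5 suffices. Otherwise we form $A\tilde Z$ in $O(k^2/w)=O(k^2\mu)$ steps.

Call a Gaussian integer vector with at most $w$ entries *short* if its squared norm is at most $w\rho^2$. The unit cubes centered at the short vectors in $\mathbb R^{2w}$ lie in a ball of radius $\rho\sqrt{2w}$. Comparing volumes, there are at most $(5\rho)^{2w}\leqslant\sqrt k$ short vectors with a given number of entries.

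Divide the indices into $\lceil k/w\rceil$ consecutive groups of size at most $w$. For a group $J$ and an index $l$ to its right, consider $z=(W_{il})_{i\in J}$. Split $z$ into as few pieces with disjoint supports as possible, each piece being short or having a single nonzero entry. By minimality, the sum of any two pieces has squared norm exceeding $w\rho^2$. So there are at most $1+2\|z\|^2/(w\rho^2)$ pieces. Over all $J$ and $l$, their number is at most
$$k\lceil k/w\rceil+2k^2/w\leqslant4k^2/w.$$

Process the groups from right to left. When $J$ is reached, its columns are still those of $A$. Add their contributions to the later columns as follows. A piece with a single entry takes one step. For each nonzero short vector $z$, overwrite one column of $J$ by a nonzero multiple of $\sum_{i\in J}z_ia_i$, in fewer than $w$ steps. Add the appropriate multiple of it to every later column having $z$ as a piece, at one step each. Then restore the overwritten column. When all pieces are done, multiply the columns of $J$ by the corresponding diagonal block of $\tilde Z$, using scaling and at most $\binom{|J|}2$ steps.

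The result is $A\tilde Z$. The number of steps is at most $4k^2/w+4k^{3/2}+kw$, which is $O(k^2/w)$ because $w\leqslant\log k$.

*The lower bounds.* Let $j=T(k,\kappa,\varepsilon)$, so that $j\leqslant k^2/4$. By the proof of Theorem 2.7, the matrices $\tilde M=XX^*$ with $X\in\mathcal X_{2,j}$ are covered by at most $(2k^2)^j$ polynomial maps. These have $4j+k$ real variables and degree at most $2j+1$. If $\|AX-Q\|\leqslant\varepsilon$ and $M=LL^*$, then $L^{-1}X$ has the same singular values as $AX$. Hence
$$\tilde M=L(I+E)L^*\quad\text{with}\quad\|E\|\leqslant3\varepsilon.\tag{4.4}$$
We give two families of matrices $A$, each parametrized by a cube $[-h,h]^d$. In both, the parameter can be recovered from $\tilde M$ to within Euclidean distance $\eta\sqrt d$, with $\eta$ as specified below. Write $R=h/\eta$.

(a) Let $M=I+H$ and $A=M^{-1/2}$, where the $d=k^2$ real coordinates of the Hermitian matrix $H$ are bounded by $h=c_0/\sqrt k$. By (4.1), $\|H\|\leqslant\frac12$ on at least half of the cube. There $A$ is defined and has condition number at most $\sqrt3$, and (4.4) gives $\|(\tilde M-I)-H\|_F\leqslant5\varepsilon\sqrt k$. We may take $\eta=5\varepsilon/\sqrt k$, so that $R=c_0/(5\varepsilon)$.

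(b) Let
$$A=L^{-1}\quad\text{with}\quad L=\begin{bmatrix}I&H\\0&I\end{bmatrix},$$
where $H$ has size $\lfloor k/2\rfloor$-by-$\lceil k/2\rceil$. Its $d\geqslant k^2/4$ real coordinates are bounded by $h=c_0\sqrt\kappa/(2\sqrt k)$. On at least half of the cube $\|H\|\leqslant\sqrt\kappa/4$. There the condition number is at most $(1+\|H\|)^2\leqslant\kappa$. By (4.4),
$$\tilde M_{12}\tilde M_{22}^{-1}-H=E_{12}(I+E_{22})^{-1},$$
which has Frobenius norm at most $5\varepsilon\sqrt k$. We may take $\eta=10\varepsilon/\sqrt k$, so that $R=c_0\sqrt\kappa/(20\varepsilon)$.

In both cases the recovered parameter is a rational function of the $4j+k$ variables. Its numerators and its positive denominator, $1$ or $\det\tilde M_{22}$, have degree at most $k^3$. Since $d\leqslant k^2$, Proposition A.1 yields
$$\tfrac12\leqslant(2k^2)^j(160k^6R)^{4j+k}(5/R)^d.$$
Taking logarithms and using $k\geqslant2$,
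$$4j+k\geqslant\frac{d\log(R/5)}{18\log k+\log R}.\tag{4.5}$$

In case (a) we have $\log R\geqslant\frac12\log(1/\varepsilon)$, and (4.5) with $\kappa=2$ gives (4.3).

In case (b) we have $5\sqrt{\kappa/\varepsilon}\leqslant R\leqslant\kappa/\varepsilon$, so (4.5) gives $4j+k\geqslant k^2\mu/152$. As $\mu\geqslant\min\{1,1/\log k\}$, this proves the lower bound in (4.2) for $k$ beyond an absolute constant. For the remaining $k$ it suffices that $j\geqslant1$. This is seen by taking unit columns which are orthogonal except for one pair with inner product $\frac12$. □

In particular, fix $0<\delta<\frac14$. By (4.3), for large $k$ there is a matrix of condition number at most two which no $(\frac14-\delta)k^2$ two-column steps bring within $k^{-2C/\delta}$ of $\mathcal Q$. With $\lfloor k^2/4\rfloor$ steps the error is zero.

## 5 Conclusions

The factor of two gained in [7] does not require dense corrections. It can be gained for every matrix with steps on just two columns, and for such steps it is asymptotically all that can be gained for almost every matrix. A fixed small error and a fixed bound on the condition number save a further factor of order $\log k$ in the worst case, and no more.

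The halving concerns the number of steps. The number of coefficients is not halved, and we have not studied numerical stability. Nor do the intermediate matrices need to attain $\omega_j(A)$. Three counts remain undetermined: the exact worst case for $s=2$, where the bounds differ by at most $k/4$; the leading constant for fixed $s\geqslant3$ without unipotency; and the number of neighboring steps for the exceptional matrices of Theorem 3.1(ii).

## Appendix A Neighborhoods of the range of a rational map

We use the following consequence of Warren's theorem (see [5, Corollary 2.1]). If $m\geqslant p$, then $m$ real polynomials of degree at most $g\geqslant1$ in $p$ variables attain at most $(8\mathrm egm/p)^p$ sign patterns in $\{-,0,+\}^m$. In particular, they attain at most $(8\mathrm egm)^p$ for any $m\geqslant1$.

**Proposition A.1.** *Let $P_0,\dots,P_d$ be real polynomials of degree at most $g\geqslant1$ in $p$ variables. Put $\Phi=(P_1,\dots,P_d)/P_0$ on the set where $P_0>0$, and suppose $R=h/\eta\geqslant1$. The points of $[-h,h]^d$ within Euclidean distance $\eta\sqrt d$ of some value of $\Phi$ make up at most the fraction*
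$$(160\,g\,d^{3/2}R)^p\,(5/R)^d$$
*of its volume.*

*Proof.* Only the values of $\Phi$ in $[-K\eta,K\eta]^d$, with $K=\lceil R+\sqrt d\,\rceil$, matter. Consider the polynomials $P_l-i\eta P_0$ for $1\leqslant l\leqslant d$ and integers $|i|\leqslant K$. There are at most $7d^{3/2}R$ of them, so they attain at most $(160gd^{3/2}R)^p$ sign patterns.

Two relevant values arising from the same pattern differ by at most $\eta$ in each coordinate. The set in question is therefore covered by that many balls of radius $2\eta\sqrt d$. Each has volume at most $(2\pi\mathrm e)^{d/2}(2\eta)^d\leqslant(5/R)^d(2h)^d$. □
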